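\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tH}{\tilde{\mathbf{H}}}

\title{A Short Proof of the Skew-Symmetric Representation of
Energy-Preserving Quadratic Models and its Application to Stability}
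\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic models learned from data can be made stable by restricting the form of their operators. Goyal, Pontes Duff, and Benner do this by building the quadratic operator from skew-symmetric blocks. Their main theorem states that every energy-preserving quadratic nonlinearity can be written in this way. Both their proof and a later one with Gkimisis set up a large linear system for the blocks and argue that its equations are independent.

In this work, we prove the theorem by a single symmetrization. Modulo nonlinearities of the desired form, the three indices of a quadratic term can be permuted at will, and energy preservation says that the sum over all permutations is zero. The proof covers every positive definite energy weight. The same index swaps also identify the free entries of the representation, and lead to a rule for reading the blocks directly from the differential equations.
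\end{abstract}

\paragraph{Novelty statement:}
\begin{itemize}
\item A proof of the representation theorem without rank computations, case distinctions, or induction.
\item One argument for both standard and generalized energy preservation.
\item A short derivation of all representations, and an explicit parametrization without redundant entries.
\end{itemize}

\section{Introduction}\label{sec:intro}

Data-driven methods such as operator inference \cite{PehW16} and sparse identification of nonlinear dynamics \cite{BruPK16} fit differential equations of a prescribed form to observed trajectories. Quadratic equations are a common choice, since they arise from the discretization of fluid flows. A good fit, however, does not prevent a quadratic model from blowing up. In many physical systems, the quadratic term only moves energy between the state variables, and this property underlies the boundedness results in \cite{Lor63,SchN15}. It has therefore been imposed as a constraint in several learning methods, see, e.g., \cite{KapCAHB21,KoiQ24,GalG26}.

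The authors in \cite{GoyPB23} avoid the constraint by assembling the quadratic operator from skew-symmetric blocks, an approach also adopted in \cite{ErrPB26}. Such an operator clearly preserves energy. The substantial statement is the converse, which guarantees that no energy-preserving model is lost. It is Theorem~3 of \cite{GoyPB23}, extended to weighted energies in Lemma~4 there. The proof vectorizes the operator, eliminates redundant equations, and argues that a system of about $5n^3/6$ equations in $n^3$ unknowns has full row rank, where $n$ is the state dimension. Subsequently, the authors in \cite{GkiPGB25} gave an entrywise proof for the unweighted case, which is the shortest we know of in the literature on these models. It separates three index patterns, checks the independence of the resulting equations, and counts them. The count also shows that $\binom n3$ entries are free.

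The theorem has a classical algebraic counterpart. The polynomial relations among the variables $x_1,\dots,x_n$ are generated by the elementary relations $x_ke_i-x_ie_k$, which is part of the exactness of the Koszul complex. The standard proofs use induction on the number of variables \cite[Chapter~17]{Eis95}, a term-by-term reduction for each monomial \cite[Lemma~15.1]{Eis95}, or a homotopy formula for differential forms \cite[Section~3.2]{ArnFW06}. A related description of polynomial vector fields on spheres is given in \cite{JanS24}.

In this work, we give a proof that never solves for the blocks. It borrows the elementary relations just mentioned, together with the usual symmetrization of a tensor, and its closest relative is the monomial argument in \cite[Lemma~15.1]{Eis95}. We claim neither ingredient as new. The simplification comes from computing modulo the nonlinearities that already have the desired form. A quadratic term then equals its own symmetrization, whose vanishing is exactly the hypothesis. No reduction procedure or homotopy is needed, and no result from the works above is used.

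Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:rep} contains the proof, followed by the refinement on free entries from \cite{GkiPGB25}. In Section~\ref{sec:gas}, we recover the characterization of globally stable models from \cite{GoyPB23}. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:conc} concludes. The appendix treats higher degrees.

\section{Quadratic Models with Energy-Preserving Nonlinearity}\label{sec:setting}

We consider systems of the form
\begin{equation}\label{eq:model}
\dot\bx=\bA\bx+\bH(\bx\otimes\bx)+\bB,
\end{equation}
where $\bA\in\R^{n\times n}$, $\bH\in\R^{n\times n^2}$, and $\bB\in\R^n$. Let $e_1,\dots,e_n$ be the unit vectors. For a matrix $\bK=[\bK_1,\dots,\bK_n]$ with $n\times n$ blocks, we write $\bK_{ijk}:=e_i^\top\bK(e_j\otimes e_k)$ for the $(i,k)$ entry of the block $\bK_j$. Thus,
\begin{equation}\label{eq:expand}
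\bK(\bx\otimes\bx)=\sum_j x_j\bK_j\bx=\sum_{i,j,k}\bK_{ijk}\,x_jx_k\,e_i .
\end{equation}
All indices run from $1$ to $n$ and may coincide.

Let $\bQ$ be symmetric positive definite (SPD). Following \cite{GoyPB23}, we call $\bH$ \emph{energy-preserving with respect to $\bQ$} if
\begin{equation}\label{eq:ep}
\bx^\top\bQ\bH(\bx\otimes\bx)=0\qquad\text{for all }\bx\in\R^n,
\end{equation}
and simply \emph{energy-preserving} if this holds for $\bQ=\bI$. With $\bK:=\bQ\bH$, condition \eqref{eq:ep} is equivalent to
\begin{equation}\label{eq:six}
\bK_{ijk}+\bK_{ikj}+\bK_{jik}+\bK_{jki}+\bK_{kij}+\bK_{kji}=0\qquad\text{for all }i,j,k.
\end{equation}
Indeed, this sum is the derivative $\partial_i\partial_j\partial_k$ of the cubic form in \eqref{eq:ep}, and a cubic form is zero exactly when all its third derivatives are.

\section{Skew-Symmetric Representation of Quadratic Models}\label{sec:rep}

In this section, we first prove the representation theorem and then determine all representations of a given nonlinearity. We use the skew-symmetric matrices $\bE_{ik}:=e_ie_k^\top-e_ke_i^\top$.

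\subsection{Energy preservation characterization}

The following statement is \cite[Theorem~3]{GoyPB23} for $\bQ=\bI$, and \cite[Lemma~4]{GoyPB23} for general $\bQ$.

\begin{theorem}\label{thm:main}
Let $\bH\in\R^{n\times n^2}$ be energy-preserving with respect to an SPD matrix $\bQ$. Then there are skew-symmetric matrices $\bG_1,\dots,\bG_n$ such that
\begin{equation}\label{eq:form}
\tH=[\bG_1\bQ,\dots,\bG_n\bQ]
\end{equation}
satisfies $\tH(\bx\otimes\bx)=\bH(\bx\otimes\bx)$ for all $\bx\in\R^n$. Conversely, every matrix of this form is energy-preserving with respect to $\bQ$.
\end{theorem}

\begin{proof}
Let $\cS$ be the linear space of vector fields $\sum_jx_j\bS_j\bx$ with skew-symmetric $\bS_j\in\R^{n\times n}$, and write $\equiv$ for equality modulo $\cS$. The fields $\bv_{ijk}:=x_jx_ke_i$ satisfy
\begin{equation}\label{eq:swaps}
\bv_{ijk}=\bv_{ikj}\qquad\text{and}\qquad
\bv_{ijk}-\bv_{kji}=x_j\bE_{ik}\bx\equiv0 .
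\end{equation}
These two swaps generate all permutations of three indices, so modulo $\cS$ the field $\bv_{ijk}$ does not depend on the order of its indices. Put $\bK=\bQ\bH$. Averaging \eqref{eq:expand} over the six ways of naming the summation indices therefore gives
\[
\bK(\bx\otimes\bx)=\sum_{i,j,k}\bK_{ijk}\bv_{ijk}
\equiv\frac16\sum_{i,j,k}
\bigl(\bK_{ijk}+\bK_{ikj}+\bK_{jik}+\bK_{jki}+\bK_{kij}+\bK_{kji}\bigr)\bv_{ijk}
\overset{\eqref{eq:six}}{=}0 .
\]
Hence, $\bQ\bH(\bx\otimes\bx)=\sum_jx_j\bS_j\bx$ with skew-symmetric $\bS_j$, and we take $\bG_j:=\bQ^{-1}\bS_j\bQ^{-1}$.

Conversely, $\bx^\top\bQ\tH(\bx\otimes\bx)=\sum_jx_j(\bQ\bx)^\top\bG_j(\bQ\bx)=0$.
\end{proof}

The theorem is now proved in full, and the rest of the paper concerns its consequences. Note that the proof only requires $\bQ$ to be symmetric and invertible.

\subsection{Free entries and an explicit parametrization}

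Here, we take $\bQ=\bI$. For general $\bQ$, one applies the results to $\bQ\bH$ and transforms the blocks as in the proof above. By a \emph{representation} of $\bH$, we mean a matrix $\tH$ with skew-symmetric blocks such that $\tH(\bx\otimes\bx)=\bH(\bx\otimes\bx)$ for all $\bx$. Part (a) of the next lemma recovers the number of free entries found in \cite{GkiPGB25}.

\begin{lemma}\label{lem:free}
Let $\bH$ be energy-preserving.
\begin{enumerate}[(a)]
\item Every choice of the $\binom n3$ entries $\tH_{ijk}$ with $i<k<j$ extends to exactly one representation of $\bH$.
\item Suppose these entries are chosen to be zero. Then, for $i<k$ and $j\le k$, the entry $\tH_{ijk}=-\tH_{kji}$ is the coefficient of $x_jx_k$ in the $i$th component of $\bH(\bx\otimes\bx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Theorem~\ref{thm:main} provides one representation. The others are obtained by adding any matrix $\bD$ that annihilates every $\bx\otimes\bx$ and has skew-symmetric blocks, that is,
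\[
\bD_{ijk}=-\bD_{ikj}\qquad\text{and}\qquad\bD_{ijk}=-\bD_{kji}.
\]
These are the two swaps in \eqref{eq:swaps}, so the conditions say that $\bD_{ijk}$ is alternating in its three indices. An alternating array is specified by one arbitrary entry for each set of three distinct indices, for instance the entry with $i<k<j$.

(b) The coefficient in question equals $\tH_{ikk}$ if $j=k$, and $\tH_{ijk}+\tH_{ikj}$ if $j<k$. In the second case, both $i$ and $j$ are smaller than $k$, so $\tH_{ikj}=0$ by our choice and skew-symmetry.
\end{proof}

We add three observations.
\begin{itemize}
\item By part (a), every energy-preserving quadratic vector field comes from exactly one choice of skew-symmetric blocks in which the leading $(j-1)\times(j-1)$ submatrix of the $j$th block is zero for each $j$. This leaves $n\binom n2-\binom n3=(n^3-n)/3$ parameters, in agreement with the dimension in \cite[Corollary~3.4]{GalG26}.

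\item Part (b) gives the following rule. Collect like terms in each equation. For every term $c\,x_jx_k$ with $j\le k$ in equation $i$, add $c\,\bE_{ik}$ to block $j$ if $i<k$, and skip the term otherwise. Each term produces at most two nonzero entries, so sparse models have sparse representations.

\item The free entry attached to three distinct indices describes energy circulating among three modes with no net effect. This ambiguity is familiar from mode-to-mode energy transfer in turbulence \cite{DarVE01}.
\end{itemize}

\begin{remark}
The representation of least Frobenius norm is
\begin{equation}\label{eq:least}
\tH_{ijk}=\tfrac13\bigl(\bH_{ijk}+\bH_{ikj}-\bH_{kij}-\bH_{kji}\bigr).
\end{equation}
This expression changes sign when $i$ and $k$ are swapped. Moreover, $a=\bH_{ijk}+\bH_{ikj}$, $b=\bH_{jik}+\bH_{jki}$, and $c=\bH_{kij}+\bH_{kji}$ sum to zero by \eqref{eq:six}, so $\tH_{ijk}+\tH_{ikj}=\frac13(a-c)+\frac13(a-b)=a$. Thus, $\tH$ is a representation. It is the difference of an array symmetric in $j,k$ and one symmetric in $i,j$. It is therefore orthogonal to every alternating array, which proves minimality. Formula \eqref{eq:least} is the representation that the classical homotopy formula \cite[Section~3.2]{ArnFW06} produces.
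\end{remark}

\section{Globally Asymptotically Stable Quadratic Models}\label{sec:gas}

Next, we derive the stability statement for which the representation was introduced. It combines Theorem~1, Corollary~1, and Lemma~2 of \cite{GoyPB23} with the completeness of their parametrization. The factorization of $\bA$ is taken from \cite{GilS17}, and the necessity of energy preservation appears, for $\bQ=\bI$, in \cite[Proposition~3.7]{GalG26}.

\begin{corollary}\label{cor:gas}
Let $\bB=0$ in \eqref{eq:model}, let $\bQ$ be SPD, and put $V(\bx)=\frac12\bx^\top\bQ\bx$. The following three conditions are equivalent:
\begin{enumerate}[(a)]
\item The derivative of $V$ along \eqref{eq:model} satisfies $\dot V(\bx)<0$ for all $\bx\ne0$.
\item $\bH$ is energy-preserving with respect to $\bQ$, and $\bQ\bA+\bA^\top\bQ\prec0$.
\item The system can be written as
\[
\dot\bx=(\bJ-\bR)\bQ\bx+[\bG_1\bQ,\dots,\bG_n\bQ](\bx\otimes\bx),
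\]
where $\bJ,\bG_1,\dots,\bG_n$ are skew-symmetric and $\bR$ is SPD.
\end{enumerate}
Under any of them, the origin is globally asymptotically stable.
\end{corollary}

\begin{proof}
$(a)\Rightarrow(b)$: For $\bx\neq0$ and every real $s\neq0$, we have
\[
s^{-2}\dot V(s\bx)=\bx^\top\bQ\bA\bx+s\,\bx^\top\bQ\bH(\bx\otimes\bx)<0 .
\]
Letting $s\to\pm\infty$ shows that the coefficient of $s$ is zero. It follows that $\bx^\top\bQ\bA\bx<0$.

$(b)\Rightarrow(c)$: Let $\bJ$ and $-\bR$ be the skew-symmetric and symmetric parts of $\bA\bQ^{-1}$. Then $\bR=-\frac12\bQ^{-1}(\bQ\bA+\bA^\top\bQ)\bQ^{-1}\succ0$, and Theorem~\ref{thm:main} supplies the $\bG_j$.

$(c)\Rightarrow(a)$: The skew-symmetric terms do not contribute to $\dot V$, so $\dot V=-\bx^\top\bQ\bR\bQ\bx\le-\gamma V$ for some $\gamma>0$. This bound also shows that every solution exists for all $t\ge0$ and satisfies $V(\bx(t))\le e^{-\gamma t}V(\bx(0))$, which proves the last claim.
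\end{proof}

A translation of the state changes $\bA$ and $\bB$ but leaves $\bH$ unchanged. Hence, Theorem~\ref{thm:main} also covers the quadratic term in the trapping-region parametrization of \cite[Lemma~3]{GoyPB23}.

\section{Illustrative Examples}\label{sec:examples}

In this section, we apply the rule from Lemma~\ref{lem:free}(b) to two models considered in \cite{GoyPB23}. Both computations are exact and can be checked by hand.

\subsection{Lorenz model}
The quadratic part of the Lorenz system is $(0,\,-x_1x_3,\,x_1x_2)^\top$. The rule uses the term in the second equation and skips the one in the third, giving $\tH=[-\bE_{23},0,0]$. The skipped term is restored by skew-symmetry, since $-x_1\bE_{23}\bx=-x_1x_3e_2+x_1x_2e_3$.

\subsection{Magneto-hydrodynamic model}
With the velocity modes denoted by $x_1,x_2,x_3$ and the magnetic modes by $x_4,x_5,x_6$, the model without viscosity and resistivity reads
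\begin{align*}
\dot x_1&=4x_2x_3-4x_5x_6, & \dot x_2&=-7x_1x_3+7x_4x_6, & \dot x_3&=3x_1x_2-3x_4x_5,\\
\dot x_4&=2x_2x_6-2x_3x_5, & \dot x_5&=5x_3x_4-5x_1x_6, & \dot x_6&=9x_1x_5-9x_2x_4 .
\end{align*}
The rule uses eight of the twelve terms and yields
\[
\tH=[\,-7\bE_{23}-5\bE_{56},\ \ 4\bE_{13}+2\bE_{46},\ \ -2\bE_{45},\ \ 7\bE_{26}-3\bE_{35},\ \ -4\bE_{16},\ \ 0\,].
\]
The four skipped terms reappear as $(7-4)x_1x_2$ in the third equation, $(2+3)x_3x_4$ in the fifth, and $(5+4)x_1x_5-(2+7)x_2x_4$ in the sixth.

\section{Conclusions}\label{sec:conc}

We have derived the skew-symmetric representation of energy-preserving quadratic operators, for any SPD weight, from two index swaps and one average. This replaces the independence and counting arguments in \cite{GoyPB23,GkiPGB25}. The same swaps show that a representation is unique up to an alternating array, which gives a parametrization without redundant entries. Whether removing this redundancy improves gradient-based inference is a numerical question that we have not examined.

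\appendix
\section{Appendix}

The proof of Theorem~\ref{thm:main} works in every degree. It then yields the classical statement on polynomial relations recalled in Section~\ref{sec:intro}.

\begin{theorem}
Let $\bQ$ be SPD, and let $\bff$ be a homogeneous polynomial vector field of degree $d\ge1$ with $\bx^\top\bQ\bff(\bx)=0$ for all $\bx\in\R^n$. Then $\bff(\bx)=\bG(\bx)\bQ\bx$ for a skew-symmetric matrix $\bG(\bx)$ whose entries are homogeneous polynomials of degree $d-1$.
\end{theorem}

\begin{proof}
Let $\cS$ be the space of fields $\bS(\bx)\bx$, where $\bS(\bx)$ is skew-symmetric with homogeneous polynomial entries of degree $d-1$. Write
\[
\bQ\bff=\sum_{i_0,\dots,i_d}\bK_{i_0\dots i_d}\bv_{i_0\dots i_d},
\qquad \bv_{i_0\dots i_d}:=x_{i_1}\cdots x_{i_d}\,e_{i_0}.
\]
For $1\le r\le d$, swapping $i_0$ and $i_r$ subtracts $\bigl(\prod_{s\neq0,r}x_{i_s}\bigr)\bE_{i_0i_r}\bx\in\cS$ from $\bv_{i_0\dots i_d}$. These swaps generate all permutations of the $d+1$ indices. Modulo $\cS$, we may therefore replace each coefficient by its average over all permutations. This average is $\partial_{i_0}\cdots\partial_{i_d}(\bx^\top\bQ\bff)/(d+1)!=0$. Hence, $\bQ\bff=\bS(\bx)\bx$ lies in $\cS$, and we take $\bG(\bx):=\bQ^{-1}\bS(\bx)\bQ^{-1}$.
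\end{proof}

\end{document}
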